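# Lower Bounds on the Prediction Horizon of the Newton-Raphson Controller for Single-Input Differentially Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed-input predictor, the Newton-Raphson controller stabilizes integrator chains only up to order four. This limit can be avoided by predicting with a different linear flat system, and in this paper we find the price of doing so. We consider single-input flat systems of order $n$ and spectral radius $\rho$, with prediction horizon $T$. For the statical controller and flat systems with no eigenvalue in the open right half-plane, the infimum of $T\rho$ over stable loops is asymptotic to $2n/\pi$. For the same systems with $T\rho\le cn$ and $c<2/\pi$, the dynamical controller, applied in the flat coordinates, can be stable only at exponentially small speeds. We determine the exponent. If all eigenvalues are allowed and stability is required on a window of horizons of fixed relative length, the sharp constant is $2G/\pi$, where $G$ is Catalan's constant. Without a window, we prove the lower bound $(1/2-o(1))n$ and show that $2G/\pi$ can be beaten. All the examples attaining the sharp bounds are built from Butterworth polynomials.

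## I. Introduction

The choice of the horizon is a basic problem in prediction-based control. A short horizon reduces the prediction error and needs little preview of the reference, but it may destabilize the loop. It is therefore useful to know how short a stabilizing horizon can be.

The Newton-Raphson controller of Wardi et al. [1] predicts the output $T$ time units ahead and drives the prediction to the reference by a Newton flow of speed $\alpha$. Niu, Wardi and Abdallah [2] analyze it for differentially flat plants [3], with the prediction computed in a linear flat system $(A,B,C)$. Their stability criteria hold for integrator chains of order at most four and fail at order five. A similar limit is known in Taylor-based predictive control [4]. The flat system is not unique, however, and its eigenvalues can be assigned freely. Ali Sabry and Notomista [5, Remark III.1] suggest using stable flat dynamics at higher orders, without quantifying the eigenvalues or the horizon required.

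The closest related results come from two areas. Predictive functional control also matches a single future output value, and the effect of its horizon on stability is studied in [6], [7]. In approximation theory, Szegő [8] located the zeros of the Taylor polynomials of $e^s$, which govern the integrator chain. Claeys and Wielonsky [9] treat diagonal rational interpolants of $e^s$ with nodes of size $O(n^{1-\epsilon})$, and explore nodes of size $n$ numerically. Our problem concerns polynomial interpolants with arbitrary nodes of size $n$. We know of no earlier horizon bound that grows with the order and holds for every choice of the flat system.

Our analysis covers single-input systems with the fixed-input predictor, and it has two parts. For the dynamical controller, we find the exponential rate of the largest stabilizing speed when $A$ has no unstable eigenvalue (Proposition 1). For the statical controller, we bound the infimum of $T\rho(A)/n$ as $n\to\infty$:

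| Flat systems allowed | Stability required | Limiting infimum | Proposition |
|---|---|---|---|
| No unstable eigenvalue | at $T$ | $2/\pi=0.6366\ldots$ | 2 |
| All | on $[T,(1+\theta)T]$, with $\theta\in(0,1]$ fixed | $2G/\pi=0.5831\ldots$ | 4 |
| All | at $T$ | at least $1/2$, and below $2G/\pi$ | 3, 5 |

In particular, at high order an unstable flat system can admit a shorter horizon than every stable one with the same spectral radius.

## II. Newton-Raphson Control via the Flat System

This section recalls the controllers of [2] and derives their characteristic polynomials. Consider a plant $\dot x=f(x,u)$, $y=h(x)$, with $x\in\mathbb R^n$ and scalar $u,y$.

**Assumption 1:** Invertible $C^1$ transformations $z=\Phi(x)$, $v=\Gamma(x,u)$, which fix the origin, bring the plant to a linear *flat system* $\dot z=Az+Bv$, $y=Cz$, of relative degree $n$.

The condition on the relative degree says that $y$ is a flat output. After scaling $v$,
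$$C(sI-A)^{-1}B=1/a(s),\qquad a(s):=\det(sI-A).$$
Replacing $v$ by $v-Fz$ replaces $A$ by $A+BF$. Hence every real monic $a$ of degree $n$ is available for the same plant. We write $\rho(A)$ for the spectral radius, and call an eigenvalue *unstable* if its real part is positive.

Let $\chi(t):=\int_0^tCe^{A\tau}B\,d\tau$ be the step response. The fixed-input predictor is
$$g_f(z,v)=Ce^{AT}z+\chi(T)v.$$
The *statical* controller solves $g_f=r(t+T)$ for $v$, where $r$ is the reference. The *dynamical* controller, applied in the flat coordinates, is $\dot v=-\alpha\chi(T)^{-1}(g_f-r(t+T))$. The closed-loop matrices are
$$A_\infty=A-\frac{BCe^{AT}}{\chi(T)},\qquad A_\alpha=\begin{bmatrix}A&B\\-\alpha Ce^{AT}/\chi(T)&-\alpha\end{bmatrix}.$$

**Definition 1:** For $T>0$ and $0<\alpha\le\infty$, the pair $(T,\alpha)$ is *stabilizing* if $\chi(T)\ne0$ and $A_\alpha$ is Hurwitz. The horizon $T$ is *stabilizing* if $(T,\infty)$ is.

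These are the stability hypotheses of Propositions 1 and 2 in [2]. The statical loop of the nonlinear plant is conjugate to the linear one, so our results on it apply to the plant itself. Our results for finite $\alpha$ concern $A_\alpha$.

**Lemma 1:** Let $q$ be the polynomial of degree at most $n$ that interpolates $e^{Ts}$ at the zeros of $sa(s)$, counted with multiplicity. Its $s^n$ coefficient is $\chi(T)$. If $\chi(T)\neq0$, the characteristic polynomial of $A_\alpha$ is a constant multiple of $q_\alpha:=q+\chi(T)sa/\alpha$, and
$$q_\alpha(s)=e^{Ts}-sa(s)\Big(E(s)-\frac{\chi(T)}\alpha\Big),\qquad E(s):=\int_0^T\chi(t)e^{s(T-t)}dt.\tag{1}$$

**Proof:** Define $q:=a(s)[\chi(T)+Ce^{AT}(sI-A)^{-1}B]$. Schur complements give $\det(sI-A_\infty)=q/\chi(T)$ and $\det(sI-A_\alpha)=sa+\alpha q/\chi(T)$. For large $\operatorname{Re}s$,
$$\frac{q(s)}{sa(s)}=\int_0^\infty\chi(T+t)e^{-st}dt=\frac{e^{Ts}}{sa(s)}-E(s).$$
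This proves (1). Since $E$ is entire, $q$ is the stated interpolant. $\blacksquare$

Rescaling time preserves stability, $T\rho(A)$ and $\alpha T$. When $T\rho(A)\le t$, we may therefore *normalize* so that $\rho(A)\le1$ and $T=t$. Throughout, $K$ denotes positive absolute constants, which may change from line to line.

We close the section with the function that produces our constants. For $\operatorname{Re}s>0$, let
$$\beta(s):=\frac2\pi\int_0^s\frac{\arctan t}{t}\,dt=\frac2\pi\int_1^\infty\arctan(s/t)\,\frac{dt}t.$$
For $s=\sigma+i\omega$, the function
$$\frac2\pi\operatorname{Re}\arctan\frac st=1-\frac1\pi\Big(\arctan\frac{t-\omega}\sigma+\arctan\frac{t+\omega}\sigma\Big)$$
is the Poisson integral of the indicator of $\{|\omega|>t\}$. It increases strictly with $|\omega|$. Thus $\operatorname{Re}\beta$ is the Poisson integral of $\log^+|\omega|$, it increases strictly with $|\omega|$, and $\operatorname{Re}\beta(s)\ge\log|s|$.

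On the positive axis, $\beta''<0$ and $\beta'$ decreases from $2/\pi$ to $0$. Also $\beta'(1)=1/2$ and $\beta(1)=2G/\pi$, where $G=\sum_{j\ge0}(-1)^j/(2j+1)^2$.

## III. Speed Limit for the Dynamical Newton-Raphson Controller

In this section we derive a necessary condition for stability and show that Butterworth systems are extremal for it. For a polynomial $p$, let
$$M_p(\sigma):=\min_{\omega\in\mathbb R}|p(\sigma+i\omega)|.$$
The slope of $\log M_a$ is the group delay of $1/a$ at its peak on the line $\operatorname{Re}s=\sigma$. The next lemma says that the horizon must essentially cover this delay, unless $\alpha$ is very small.

**Lemma 2:** Let $n\ge2$, $\rho(A)\le1$ and $1\le T\le n$, and let $(T,\alpha)$ be stabilizing. Suppose that:

- $1/n\le\sigma_1\le2$, $\sigma_2\ge\sigma_1+1/n$, and all zeros of $a$ have real part less than $\sigma_2$;
- $p$ has degree $n$, its zeros lie in $\{|s|\le1,\ \operatorname{Re}s\le\sigma_1-1/n\}$, and $|a|\le|p|$ on $\operatorname{Re}s\ge0$.

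Then
$$L:=\log\frac{M_a(\sigma_2)}{M_p(\sigma_1)}-T(\sigma_2-\sigma_1)-\log\Big(1+\frac1{\alpha T}\Big)\le K\Big(1+\frac n{T\sigma_1}\Big)\log n.\tag{2}$$

**Proof:** First we show that a large $L$ makes $q_\alpha$ very close to $e^{Ts}$ on a small disc. Write $M=M_a(\sigma_2)$, so that $M\le(\sigma_2+1)^n$. For $|\omega|\ge\sigma_2+2$,
$$|a(\sigma_2+i\omega)|\ge(|\omega|-1)^n\ge M\frac{|\omega|-1}{\sigma_2+1}.$$
Invert the Laplace transform $1/(sa)$ along $\operatorname{Re}s=\sigma_2$, and split the integral at $|\omega|=\sigma_2+2$. This gives
$$|\chi(t)|\le\frac{4+4/\sigma_2}{2\pi M}e^{\sigma_2t}\le\frac nMe^{\sigma_2t}.$$
Hence, for $\operatorname{Re}s\le\sigma_2$,
$$\Big|E(s)-\frac{\chi(T)}\alpha\Big|\le\frac{n^2}M\Big(1+\frac1{\alpha T}\Big)e^{\sigma_2T}.$$

Let $s_1$ minimize $|p|$ on $\operatorname{Re}s=\sigma_1$. Then $|\operatorname{Im}s_1|\le1$. On the disc $|s-s_1|\le n^{-2}$ we have
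$$|s|\le3,\qquad|e^{-Ts}|\le e^{1-T\sigma_1},\qquad|a(s)|\le|p(s)|\le(1+1/n)^nM_p(\sigma_1).$$
By (1), $|q_\alpha e^{-Ts}-1|\le\varepsilon:=23n^2e^{-L}$ on this disc. If $\varepsilon>1/2$, then (2) holds. Otherwise, let $w:=q_\alpha'/q_\alpha$. Cauchy's estimate gives
$$|w-T|\le4n^2\varepsilon=92n^4e^{-L}\qquad\text{for }|s-s_1|\le1/(2n^2).$$

Next we use stability. Since $q_\alpha$ is Hurwitz, $\operatorname{Re}w>0$ in the right half-plane. There, $W:=(T-w)/(T+w)$ satisfies $|W|<1$ and $|W|\le|w-T|$.

The function $\psi(s):=(s-s_1)/(s+\bar s_1)$ maps the half-plane onto the unit disc. With $\eta:=1/(16n^2)$, the set $|\psi|\le\eta$ lies in $|s-s_1|\le1/(2n^2)$. On that set $\log|W|\le-L'$, where $L':=L-\log(92n^4)$. We may assume $L'>0$. The maximum principle on the annulus $\eta<|\psi|<1$ yields
$$\log|W(s)|\le L'\,\frac{\log|\psi(s)|}{\log(16n^2)}.$$
As $s\to+\infty$, we have $s\log|W|\to-2\deg q_\alpha/T$ and $s\log|\psi|\to-2\sigma_1$. Therefore
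$$L'\le\frac{n+1}{T\sigma_1}\log(16n^2),$$
which proves (2). $\blacksquare$

We now bound the delay from below. Both proofs use classical devices for polynomials with zeros in a disc. The second is the one behind Turán's inequality [10].

**Lemma 3:** Let $p$ have degree $n$ and all its zeros in $|s|\le1$.

(a) If no zero has positive real part and $0<\sigma_1<\sigma_2$, then
$$\log\frac{M_p(\sigma_2)}{M_p(\sigma_1)}\ge n\,\beta\Big(\frac{\sigma_2-\sigma_1}{1+\sigma_1}\Big).$$

(b) If $1<\sigma_1<\sigma_2$, then
$$\log\frac{M_p(\sigma_2)}{M_p(\sigma_1)}\ge\frac{n(\sigma_2-\sigma_1)}{1+\sigma_2}.$$

**Proof:** (a) The zeros $\lambda$ of $P(s):=p(\sigma_1+(1+\sigma_1)s)$ satisfy $|\lambda|\le1$ and $\operatorname{Re}\lambda<0$. The identity
$$|i\omega-\lambda|^2-|i-\omega\lambda|^2=(\omega^2-1)(1-|\lambda|^2)$$
gives $|P(i\omega)|\ge|\omega|^n|P(i/\omega)|$ for $|\omega|\ge1$. So, for all $\omega$,
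$$\log|P(i\omega)|\ge\log M_p(\sigma_1)+n\log^+|\omega|.$$
In the right half-plane, $\log|P|$ is the Poisson integral of its boundary values. Hence $\log|P(s)|\ge\log M_p(\sigma_1)+n\beta(\operatorname{Re}s)$, which proves (a).

(b) The function $\log M_p$ is locally Lipschitz on $\sigma>1$. Where it is differentiable, its derivative is $\operatorname{Re}(p'/p)(s)$ at a minimizer $s=\sigma+i\omega$. At that point $p'/p$ is real. The set $\{1/(s-\xi):|\xi|\le1\}$ is convex, so $p'/p=n/(s-\xi)$ for some $|\xi|\le1$. Thus $s-\xi$ is real and lies in $(0,1+\sigma]$. The derivative is therefore at least $n/(1+\sigma)$, and we integrate. $\blacksquare$

Let $b_m$ be the monic Butterworth polynomial of degree $m$ [11]. Its zeros are $ie^{i(2j-1)\pi/(2m)}$ for $j=1,\dots,m$, and
$$b_m(s)b_m(-s)=1+(-1)^ms^{2m},\qquad b_m(0)=1,\qquad b_m'(0)=\frac1{\sin(\pi/2m)}=\frac{2m}\pi+O(1).$$

**Lemma 4:**

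(a) For $\operatorname{Re}s>0$, $\log b_m(s)=m\beta(s)+O(1/(m\operatorname{Re}s))$.

(b) If $a=b_m$ and $0<\alpha<\chi(T)/(2m^2)$, then $(T,\alpha)$ is stabilizing.

(c) If $a=(s-\lambda)b_m$ with $0<\lambda\le1$, then
$$q=b_m\cdot\big[1+s(k+J(s))\big],\qquad k:=\frac1\lambda\Big(\frac{e^{T\lambda}}{b_m(\lambda)}-1\Big),\tag{3}$$
where $|J|\le4m^2$ on $\operatorname{Re}s\ge0$. The horizon $T$ is stabilizing if $k>4m^2$.

(d) If $a=sb_m$ and $m\ge8$, every $T\ge2m/\pi+Km^{1/3}\log m$ is stabilizing.

**Proof:** (a) The function $e_m(\omega):=\frac12\log(1+\omega^{2m})-m\log^+|\omega|$ is even and nonnegative, with integral $O(1/m)$. We have
$$\log b_m(s)-m\beta(s)=\frac1\pi\int\frac{e_m(\omega)}{s-i\omega}\,d\omega,$$
because the two sides have the same real part and are real for $s>0$. This proves (a).

For the other parts, recall from (1) that $q/(sa)$ is the sum of the principal parts of $e^{Ts}/(sa)$. For $\operatorname{Re}s\ge0$, the zeros of $b_m$ contribute
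$$H(s)=\frac1{2\pi i}\int_{\mathcal L}\frac{e^{T\zeta}}{\zeta a(\zeta)}\frac{d\zeta}{s-\zeta},$$
where $\mathcal L$ is the upward line $\operatorname{Re}\zeta=-d$, with $d:=1/(2m^2)$. These zeros have real part at most $-1/m$. Hence $|b_m(-d+i\omega)|\ge(1-dm)^m|b_m(i\omega)|\ge1/2$. By the Cauchy-Schwarz inequality,
$$N(\mathcal L):=\sup_{\operatorname{Re}s\ge0}\frac1{2\pi}\int_{\mathcal L}\Big|\frac{e^{T\zeta}}{b_m(\zeta)}\Big|\frac{|d\zeta|}{|\zeta||\zeta-s|}\le\frac1d=2m^2.$$
We also note that $|1+ks|>k|s|$ when $k>0$ and $\operatorname{Re}s\ge0$. So $1+s(k+J)$ has no zeros there if $k>\sup|J|$.

(b) Here $q_\alpha/b_m=1+s(\chi(T)/\alpha+H)$ and $|H|\le N(\mathcal L)$. Thus $q_\alpha$ is Hurwitz.

(c) Adding the principal parts at $0$ and $\lambda$ gives (3) with $J=(s-\lambda)H$. The identity
$$\frac{s-\lambda}{(\zeta-\lambda)(s-\zeta)}=\frac1{\zeta-\lambda}+\frac1{s-\zeta}$$
gives $|J|\le2N(\mathcal L)$. If $k>\sup|J|$, then $q$ is Hurwitz. Letting $s\to+\infty$ in (3) shows that $q$ has degree $m+1$, so $\chi(T)\ne0$.

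(d) The argument of (c) applies with $\lambda=0$ and $k=T-b_m'(0)$. Assume $k\ge0$ and let $r_0=m^{-1/3}$. Deform $\mathcal L$ to $\mathcal L'$ by replacing its part inside $|\zeta|<r_0$ with the left arc of $|\zeta|=r_0$.

The Taylor series of $\log b_m$ has no quadratic term, because $b_m(\zeta)b_m(-\zeta)=1+O(\zeta^4)$. On the arc, therefore,
$$|\log b_m(\zeta)-b_m'(0)\zeta|\le m\sum_{j\ge3}r_0^j/j\le1.$$
So $|e^{T\zeta}/b_m|\le e$ on all of $\mathcal L'$. Also $|\zeta|\ge r_0$ and $|\zeta-s|\ge d$ there.

The part of $\mathcal L'$ with $|\zeta-s|\le1$ contributes $O(r_0^{-1}\log(1/d))$ to $N(\mathcal L')$. On the rest, the integrand is $O(|\zeta|^{-2}+|\zeta-s|^{-2})$ and contributes $O(r_0^{-1})$. Hence $|J|\le Km^{1/3}\log m$, which proves (d). $\blacksquare$

Let $\alpha_n(c)$ be the supremum of $\alpha T$ over all flat systems of order $n$ with no unstable eigenvalue, and all stabilizing pairs $(T,\alpha)$ with $\alpha<\infty$ and $T\rho(A)\le cn$.

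**Proposition 1:** For fixed $0<c<2/\pi$, as $n\to\infty$,
$$\log\alpha_n(c)=-nI(c)+O_c(\sqrt n\log n),\qquad I(c):=\max_{\sigma>0}\big(\beta(\sigma)-c\sigma\big)>0.$$
For fixed $c>2/\pi$, $\alpha_n(c)=\infty$ for all large $n$.

**Proof:** Let $c<2/\pi$, and define $\sigma_c$ by $\beta'(\sigma_c)=c$. First we prove the upper bound. Normalize to $T=cn$. Apply Lemmas 2 and 3(a) with $p=a$, $\sigma_1=n^{-1/2}$ and $\sigma_2=\sigma_1+(1+\sigma_1)\sigma_c$. They give
$$\log\Big(1+\frac1{\alpha T}\Big)\ge nI(c)-O_c(\sqrt n\log n),$$
as required.

For the lower bound, take $a=b_n$ and $T=cn$. By Lemma 4(a), with $s=\sigma_c+i\omega$,
$$\chi(T)=\frac1{2\pi}\int\frac{e^{n(cs-\beta(s))}}s\big(1+O_c(1/n)\big)\,d\omega.$$
On this line, $\operatorname{Re}(cs-\beta(s))$ decreases strictly with $|\omega|$ and is at most $c\sigma_c-\log|s|$. The point $\omega=0$ is a nondegenerate saddle. Laplace's method gives
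$$\chi(T)\sim\frac{e^{-nI(c)}}{\sigma_c\sqrt{2\pi n|\beta''(\sigma_c)|}}.$$
By Lemma 4(b), the speed $\alpha=\chi(T)/(4n^2)$ is stabilizing. This proves the lower bound.

Finally, let $c>2/\pi$, $a=sb_{n-1}$ and $T=cn$. For large $n$, Lemma 4(d) shows that $q$ is Hurwitz of degree $n$. As $\alpha\to\infty$, $n$ eigenvalues of $A_\alpha$ tend to the zeros of $q$. The trace shows that the last one is $-\alpha+O(1)$. Thus all large $\alpha$ are stabilizing. $\blacksquare$

The controller's tracking guarantee in [1] comes from increasing $\alpha$. For flat systems with no unstable eigenvalue, Proposition 1 shows that this is impossible at high order below the threshold. For example, at $c=1/2$ the best value of $\alpha T$ decays like $e^{-(0.0831\ldots)n}$.

## IV. Horizon Limit for the Statical Newton-Raphson Controller

In this section $\alpha=\infty$, and $n$ exceeds an absolute constant unless stated otherwise. We begin with the class of Section III.

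**Proposition 2:** If $A$ has no unstable eigenvalue and $T$ is stabilizing, then
$$T\rho(A)>\frac2\pi\big(n-n^{2/3}\big).$$
For $a=sb_{n-1}$, which has $\rho(A)=1$, every $T\ge\frac2\pi n+Kn^{1/3}\log n$ is stabilizing.

**Proof:** The second claim is Lemma 4(d). Suppose the first fails. Let $\delta=n^{-1/3}$ and normalize to $T=\frac2\pi n(1-\delta)$. Take $p=a$, $\sigma_1=\delta/2$ and $\sigma_2=\sigma_1+(1+\sigma_1)\sqrt\delta$. Since $\beta(\sigma)\ge\frac2\pi(\sigma-\sigma^3/9)$, Lemma 3(a) gives
$$L\ge\frac2\pi n\sqrt\delta\Big[1-\frac\delta9-(1-\delta)\Big(1+\frac\delta2\Big)\Big]\ge\frac{\sqrt n}5.$$
But (2) gives $L\le Kn^{1/3}\log n$, a contradiction. $\blacksquare$

Next we remove the restriction on the eigenvalues.

**Proposition 3:** For every flat system, a stabilizing horizon satisfies
$$T\rho(A)\ge\frac n2-K\sqrt{n\log n}.$$

**Proof:** Let $\delta=K_0\sqrt{(\log n)/n}$, and suppose $T\rho(A)\le\frac n2(1-\delta)$. Normalize to $T=\frac n2(1-\delta)$. Take $p=a$, $\sigma_1=1+1/n$ and $\sigma_2=1+\delta$. By Lemma 3(b),
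$$L\ge\Big(\delta-\frac1n\Big)\Big(\frac n{2+\delta}-T\Big)\ge\frac{n\delta^2}8=\frac{K_0^2}8\log n.$$
For a large absolute constant $K_0$, this contradicts (2). $\blacksquare$

**Corollary 1:** There is an absolute constant $c_0>0$ such that, for every $n\ge5$ and every flat system of order $n$, each stabilizing horizon satisfies $T\rho(A)\ge c_0n$.

**Proof:** By Proposition 3, it suffices to find a positive bound for each fixed $n\ge5$. Set $T=1$. As $\rho(A)\to0$, $q$ tends to $\sum_{j\le n}s^j/j!$.

For $n=5$, the Routh table of the reversed polynomial has first column $1,1,\frac13,\frac1{15},-\frac1{120},\frac1{120}$. So there is a zero with positive real part. Differentiating a Taylor polynomial of $e^s$ gives the preceding one, so the Gauss-Lucas theorem extends this to all $n\ge5$. Such a zero persists when $\rho(A)$ is small. $\blacksquare$

A design should tolerate some change in its horizon. This requirement determines the constant over all flat systems.

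**Proposition 4:** Let $0<\theta\le1$. If every horizon in $[T,(1+\theta)T]$ is stabilizing for a flat system, then
$$T\rho(A)\ge\frac{2G}\pi n-K\sqrt{n/\theta}\,\log n.\tag{4}$$
For $a=(s-1)b_{n-1}$, which has $\rho(A)=1$, every $T\ge\frac{2G}\pi n+2\log n+K$ is stabilizing.

**Proof:** The second claim follows from Lemma 4(a) and (c) with $\lambda=1$.

For (4), we may assume $\theta n\ge\log^2n$, since otherwise the bound is trivial. By Proposition 3 we may rescale to $\rho(A)=1$ and assume $n/3\le T\le n$. Let $\Sigma$ be the sum of the real parts of the unstable eigenvalues. First we prove
$$\Sigma\le K\theta^{-1}\log^2n.\tag{5}$$

Put $T'=(1+\theta)T$. For $t\in[T,T']$, let $q^{[t]}$ be the interpolant at horizon $t$. It is real and Hurwitz, with $q^{[t]}(0)=1$. Let $\ell_t$ be its logarithm on $\operatorname{Re}s\ge0$ with $\ell_t(0)=0$. Then $\ell_t$ is continuous in $t$, and $|\operatorname{Im}\ell_t|<n\pi/2$.

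At an unstable eigenvalue $\lambda$, interpolation gives $\ell_t(\lambda)-t\lambda\in2\pi i\mathbb Z$. By continuity, this value does not depend on $t$. The derivatives of $\ell_t(s)-ts$ of positive order below the multiplicity of $\lambda$ vanish at $\lambda$. Hence $\ell_{T'}-\ell_T-\theta Ts$ vanishes at the unstable eigenvalues, with multiplicity. Define
$$\kappa:=\frac{\theta T}{2n}\in\Big[\frac\theta6,\frac12\Big],\qquad R:=\exp\frac{\ell_{T'}-\ell_T}{2n},\qquad Z(s):=\frac{R(s)e^{-\kappa s}-1}{R(s)+1}.$$
In the right half-plane, $\operatorname{Re}R>0$ and so $|Z|\le2$. Moreover, $Z$ vanishes at the unstable eigenvalues, with multiplicity.

We may assume $\Sigma\ge1$, so that some eigenvalue $\lambda_0$ has $\operatorname{Re}\lambda_0\ge1/n$. Let $\xi:=3\kappa^{-1}\log n$, which lies in $[1,18n]$. For any $\zeta$ in the left half-plane,
$$\frac{|\xi-\zeta|}{|\lambda_0-\zeta|}\le1+n(\xi+1)\le3n\xi,\qquad\frac{|\lambda_0-\zeta|}{|\xi-\zeta|}\le3.$$
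Apply the first bound to the zeros of $q^{[T']}$ and the second to those of $q^{[T]}$. Since $|R(\lambda_0)|\le e^\kappa<2$, we get $0<R(\xi)\le6\sqrt{n\xi}\le26n$. As $e^{-\kappa\xi}=n^{-3}$, it follows that $|Z(\xi)|\ge1/(54n)$.

Dividing $Z$ by the Blaschke product of the unstable eigenvalues gives
$$\frac1{54n}\le2\prod_{\operatorname{Re}\lambda>0}\Big(1-\frac{4\xi\operatorname{Re}\lambda}{|\xi+\bar\lambda|^2}\Big)^{1/2}\le2e^{-\Sigma/(2\xi)}.$$
Thus $\Sigma\le2\xi\log(108n)$, which proves (5).

Now obtain $p$ from $a$ by moving each unstable zero $\lambda$ to $-\bar\lambda$. Then $|a|\le|p|$ in the right half-plane. Let $\delta:=\log n/\sqrt{\theta n}\in[1/n,1]$, and take $\sigma_1=\delta$ and $\sigma_2=1+2\delta$.

On $\operatorname{Re}s=\sigma_2$ we have $|s+\bar\lambda|/|s-\lambda|\le1+\operatorname{Re}\lambda/\delta$ for each unstable $\lambda$. So $M_a(\sigma_2)\ge e^{-\Sigma/\delta}M_p(\sigma_2)$. Lemmas 2 and 3(a) give
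$$n\beta(1)-\frac\Sigma\delta-T(1+\delta)\le\frac{K\log n}\delta.$$
Each of $T\delta$, $\Sigma/\delta$ and $(\log n)/\delta$ is $O(\sqrt{n/\theta}\log n)$. This proves (4). $\blacksquare$

The window cannot be omitted from Proposition 4.

**Proposition 5:** There is $c_1<2G/\pi$ such that, for every large $n$, some flat system of order $n$ has a stabilizing horizon with $T\rho(A)\le c_1n$.

**Proof:** Fix $\lambda<1$ close to $1$, and put $c_\lambda:=\beta(\lambda)/\lambda$. Take $a=(s-\lambda)b_m$, and define $T$ by $e^{T\lambda}=m^3b_m(\lambda)$. By Lemma 4, $T=c_\lambda m+O(\log m)$, and $q$ is Hurwitz of degree $m+1$ for large $m$. We show that $q$ interpolates $e^{Ts}$ at many further points of the unit disc.

By (3) and Lemma 4(a), on $|s-1|\le1/2$ we have $qe^{-Ts}=e^{m\Psi_m}$, where
$$\Psi_m(s)=\beta(s)-c_\lambda s+O\Big(\frac{\log m}m\Big).$$
Here $\Psi_m$ is analytic and real on the real axis, and $\Psi_m(\lambda)=0$.

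The function $\beta(s)-\beta(1)s$ has a simple zero at $1$, since $\beta'(1)\ne\beta(1)$. By Rouché's theorem, for $\lambda$ near $1$ and $m$ large, $\Psi_m$ has a bounded analytic local inverse $\varphi$ on a fixed disc about $0$. It satisfies $\varphi(0)=\lambda$ and $\varphi'(0)\in\mathbb R$. Cauchy's estimates give $|\varphi(it)|\le\lambda+Kt^2$ for real $t$ in a fixed interval about $0$, uniformly in $\lambda$ and $m$.

The points $\varphi(2\pi ij/m)$, for integers $j$, are distinct zeros of $q-e^{Ts}$. For an absolute constant $\gamma>0$ and $\nu:=\gamma\sqrt{1-\lambda}$, at least $\nu m$ of them lie in the unit disc. Given a large $n$, choose $m=\lceil n/(1+\nu)\rceil$. Counting the zeros of $b_m$ too, $(q-e^{Ts})/s$ has at least $n$ zeros in $|s|\le1$. One of them is the simple real zero $\lambda$.

Let $\hat q:=q\cdot(1+\epsilon s)^{n-m-1}$. This polynomial is Hurwitz of degree $n$, and $\hat q(0)=1$. For small $\epsilon>0$, the function $(\hat q-e^{Ts})/s$ has at least $n$ zeros in $|s|<1+1/m$, and at least one is real. We can therefore select $n$ of them, with multiplicity, that are closed under conjugation.

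Take these as the eigenvalues of a flat system $\hat A$. By Lemma 1 its closed-loop polynomial is $\hat q$, so $T$ is stabilizing. Finally,
$$\limsup_{n\to\infty}\frac{T\rho(\hat A)}n\le\frac{\beta(1)+O(1-\lambda)}{1+\gamma\sqrt{1-\lambda}}<\beta(1)$$
when $\lambda$ is close enough to $1$. $\blacksquare$

By (4), these exceptional horizons lie in stable windows of relative length only $O(\log^2n/n)$.

We also comment on the prediction error. In [2, Lemma 2] it is bounded by a multiple of $T$, which suggests shortening the horizon. For $n\ge5$, Corollary 1 shows that stability can be kept as $T\to0$ only by changing the flat system, with $\rho(A)\ge c_0n/T$. The examples in Propositions 2 and 4 show that $\rho(A)=O(n/T)$ is enough.

## V. Examples

### A. Fifth-Order Integrator Chain

Consider $y^{(5)}=u$, for which the integrator predictor fails. Choose the flat input $v=a(d/dt)y$ with $a=(s-1)b_4$. This is $u$ plus a linear function of the state.

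Since $b_4(1)<10.65$, every $T\ge6.6$ gives $k>68>4\cdot4^2$ in Lemma 4(c), and is therefore stabilizing. After rescaling, any prescribed horizon $T$ is stabilizing for a flat system with $\rho(A)=6.6/T$. This value is not optimized.

### B. Mass-Spring Chain

Consider $N$ unit masses joined in a line by unit springs, with free ends. The input is a force on the first mass, and the output is the position of the last. Use the physical model as the flat system. Then $n=2N$, and the eigenvalues are $\pm2i\sin(j\pi/2N)$ for $0\le j<N$. Proposition 2 gives $T\ge(2/\pi-o(1))N$ for every stabilizing horizon.

Lemma 2 gives more for this plant. Halve the eigenvalues, so that the horizon becomes $2T$. We may assume $n/2\le2T\le n$. By Riemann sums,
$$\frac1n\log|a(s)|\to\operatorname{Re}\operatorname{arsinh}s-\log2$$
locally uniformly in the right half-plane. On each vertical line, the limit is smallest at the real point. For fixed $0<\sigma_1<\sigma_2\le1$, (2) yields
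$$2T(\sigma_2-\sigma_1)\ge n(\operatorname{arsinh}\sigma_2-\operatorname{arsinh}\sigma_1)-o(n).$$
Taking $\sigma_2$ small gives $T\ge(1-o(1))N$. Asymptotically, the horizon must cover the time a long wave needs to cross the chain.

## VI. Conclusions

We studied how far the stability results of [2] can be extended by changing the flat system, for single-input plants and the fixed-input predictor. Every order can be stabilized, but from order five on, $T\rho(A)$ must be at least proportional to the order. For the statical controller, the sharp asymptotic constant is $2/\pi$ without unstable eigenvalues. It is $2G/\pi$ over all flat systems when a window of horizons of fixed relative length is required. In the first class, we also found the exponential rate of the largest stabilizing speed below the threshold.

We did not determine the constant when unstable eigenvalues are allowed and no window is required. Its lower and upper limits lie in $[1/2,\,2G/\pi)$. Coupled multi-input flat systems and other predictors are not covered.
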